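\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{\textbf{#1}}\ }
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

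\title[Existence implies uniqueness for solution trajectories]
{Existence implies uniqueness for solution trajectories of separable
generalized equations, with application in electronics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the generalized equation of a linear network loaded with
two-terminal devices, with an independent source for each device. The
characteristics of the devices are arbitrary simple curves: they need not
be monotone, rectifiable or piecewise smooth. We prove that, if every ramp
signal can be followed for a short time from every operating point, then
the circuit has at most one operating point for each value of the sources,
and its solution trajectories are continuous and stable. This rests on a
converse of the invariance of domain theorem: a sum
$\gamma_1(s_1)+\dots+\gamma_n(s_n)$ of continuous curves in $\R^n$ is an
open map if and only if it is injective. As a consequence, metric
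regularity and strong metric regularity coincide for these equations, also
when the network is smooth and nonlinear. We determine the network
topologies for which such results hold.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the \emph{time-dependent generalized equation}
\begin{equation}\label{GE}
p(t)\in\Phi(z):=f(z)+BF(Cz),
\end{equation}
where $f:\R^n\to\R^n$ is smooth, $p:[0,1]\to\R^n$ is an input signal, $B$
and $C$ are matrices, and $F(x)=F_1(x_1)\times\dots\times F_m(x_m)$ is a
product of set-valued maps of one variable. In electronics, the graph of
$F_j$ is the $i-v$ characteristic of a device, such as a diode or a DIAC
(see \cite{AC,ACM,AO}). It is a curve in the plane, which may have corners,
vertical parts and regions of negative resistance.

For a smooth square system, a surjective derivative is also injective, so
the condition that gives existence of solutions gives local uniqueness as
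well. Without smoothness these two properties separate, and both branches
of the theory of \eqref{GE} have to deal with this fact.

\begin{enumerate}
\item[1.] \textbf{static case:}
The source $p$ is constant, and one studies the solution mapping
$S=\Phi^{-1}$. Stable existence of solutions is expressed by metric
regularity of $\Phi$, that is, by the Aubin property of $S$; criteria for
it are given in \cite{ACM,AO}. Strong metric regularity adds local
uniqueness. Dontchev and Rockafellar \cite{DR96}, building on Robinson
\cite{Rob92}, proved that the two properties coincide for variational
inequalities over polyhedra. Ma and Sun \cite{MS} extended this to
$C^2$-cone reducible sets and showed that it fails for general convex
sets. Ouyang and Milzarek \cite{OM} characterized when it holds for
subdifferentials of definable prox-regular functions. In circuit theory,
global uniqueness is classically obtained from sign conditions on
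determinants, for monotone \cite{SW} or piecewise linear \cite{FK}
characteristics.

\item[2.] \textbf{dynamic case:}
The source varies, and one looks for \emph{solution trajectories}, that is,
functions $z(\cdot)$ with $z(t)\in S(p(t))$ for all $t$. Following
\cite{DKRV}, Mehrabinezhad, Pini and Uderzo \cite{MPU} proved that a
continuous trajectory persists under perturbations of the signal, provided
that strong metric regularity holds along it. Local uniqueness is thus part
of the hypothesis. It is natural to ask whether it can be dispensed with:
can a circuit follow all input signals continuously, and yet have several
operating points for the same source?
\end{enumerate}

Our main result is that it cannot. Let $f$ be linear, let $B$ and $C$ have
full rank $m$, and let the characteristics be arbitrary simple curves. If
each ramp $\bar p+tv$ can be followed for a short time from each operating
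point, then $S$ is globally single-valued and continuous on its domain
(Theorem \ref{thm:traj}). No rate of any kind is assumed. The reason is the
following statement, which has an interest of its own
(Theorem \ref{thm:main}):
\begin{center}
\emph{if $\gamma_1,\dots,\gamma_n$ are continuous curves in $\R^n$, the map
$(s_1,\dots,s_n)\mapsto\sum_i\gamma_i(s_i)$\\ is open if and only if it is
injective.}
\end{center}
For every smooth $f$ it follows that metric regularity of $\Phi$ implies
strong metric regularity (Theorem \ref{thm:MR}), so the perturbation
theorem of \cite{MPU} holds for these circuits under metric regularity
alone.

When each $\gamma_i$ consists of two rays, the statement above is in
essence the partition theorem of Samelson, Thrall and Wesler \cite{STW}.
The difficulty in general is that an open map need not have a local degree:
in dimension three, all its fibres can be Cantor sets \cite{Wil}. The
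arguments of \cite{MS,OM} use the local degree, and they obtain isolated
solutions from directional differentiability \cite{Fus} or from
definability. Neither is available here. We work instead with the limiting
directions of chords, a penalized maximum principle, and an extremal
argument based on Rado's theorem on independent transversals. Our results
do not contain those of \cite{DR96,MS,OM}, which allow non-separable maps.

Section \ref{sec:prel} collects definitions and the known results that we
use, and Section \ref{sec:model} reduces \eqref{GE} to a sum of curves.
Section \ref{sec:sep}, the core of the paper, proves the converse of
invariance of domain. Section \ref{sec:time} treats uniqueness of
trajectories (Subsection \ref{ss:unique}), metric regularity and
perturbations (Subsection \ref{ss:MR}), and the necessity of the
assumptions (Subsection \ref{ss:top}).

\section{Preliminaries}\label{sec:prel}

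The space $\R^n$ carries the Euclidean norm, $\B_r(x)$ is the closed ball
of radius $r$ about $x$, and $|T|$ is the cardinality of a finite set $T$.
For $G:\R^n\rightrightarrows\R^n$ we write $\gph G$ and $\rge G$ for the
graph and the range. Let $(\bar x,\bar y)\in\gph G$.

The map $G$ is \emph{metrically regular} at $\bar x$ for $\bar y$ if its
graph is locally closed there and, for some $\kappa$,
\[
d\big(x,G^{-1}(y)\big)\le\kappa\,d\big(y,G(x)\big)
\quad\text{for all $(x,y)$ near $(\bar x,\bar y)$}.
\]
The infimum of these $\kappa$ is $\reg(G;\bar x|\bar y)$. The map $G$ is
\emph{strongly metrically regular} (SMR) at $\bar x$ for $\bar y$ if
$y\mapsto G^{-1}(y)\cap U$ is a Lipschitz function on $V$, for some
neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$.

We call $(\bar x,\bar y)$ a \emph{dead end} of $G$ if, for some $v\ne0$,
some neighborhood of $(\bar x,\bar y)$ contains no point
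$(x,\bar y+tv)\in\gph G$ with $t>0$. For a function $G$ we then say that
$\bar x$ is a dead end. An open map has no dead ends, and there are none
near a point of metric regularity.

\begin{prop}[\textbf{Localization and Linearization}
{\cite[Sections 3F, 3G]{DR}}]\label{prop:lin}
A map is SMR at a point if and only if it is metrically regular there and
its inverse has a nowhere multivalued localization. In that case $\reg$ is
the infimum of the Lipschitz constants of the localizations of the inverse.
If $f$ is continuously differentiable, then metric regularity, strong
metric regularity and the modulus of $f+G$ at $\bar x$ for a given value do
not change when $f$ is replaced by its linearization at $\bar x$.
\end{prop}

\begin{thm}[\textbf{Independent Transversals}, Rado \cite{Rado}]
\label{thm:rado}
Let $(E_i)_{i\in Y}$ be a finite family of subsets of $\R^n$. There are
linearly independent vectors $u_i\in E_i$, $i\in Y$, if and only if
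$\dim\spn\bigcup_{i\in T}E_i\ge|T|$ for every $T\subset Y$.
\end{thm}

We also use the additivity and homotopy invariance of the Brouwer degree,
and the following facts (see \cite{FG}). Let $H$ be a continuous, locally
injective map from a connected open subset of $\R^n$ into $\R^n$. Then $H$
is open (\emph{invariance of domain}). Moreover, there is a sign
$\varepsilon=\pm1$ such that $\deg(H,\operatorname{int}Q,y)=\varepsilon$
whenever $H$ is injective on a compact box $Q$ and
$y\in H(\operatorname{int}Q)$.

Finally, let $I=I_1\times\dots\times I_n$ be a product of nonempty open
intervals. A map $H:I\to\R^n$ is \emph{separable} if
\begin{equation}\label{sep}
H(s)=\gamma_1(s_1)+\dots+\gamma_n(s_n),\qquad
\gamma_i:I_i\to\R^n\ \text{continuous}.
\end{equation}
The \emph{chord} of a curve $\gamma$ over $[a,b]$, where $a<b$, is the
vector $\gamma(b)-\gamma(a)$. A \emph{unit chord} is a nonzero chord
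divided by its norm. A \emph{cell} is a set $Q=\prod_i[a_i,b_i]\subset I$
with $a_i<b_i$, and its \emph{chord determinant} is
\[
D(Q)=\det(d_1,\dots,d_n),\qquad d_i=\gamma_i(b_i)-\gamma_i(a_i).
\]
The cells form a connected set, on which $D$ is continuous. Also, $D$ is
additive when a cell is cut by a hyperplane $s_i=\text{const}$. Hence:
\begin{equation}\label{additive}
\text{if $D$ does not change sign and $D(Q)=0$, then $D=0$ on every cell
contained in $Q$.}
\end{equation}

\section{Modelling}\label{sec:model}

\subsection{Static case.}
Kirchhoff's laws for a resistive circuit give an inclusion $p\in\Phi(z)$,
with $\Phi$ as in \eqref{GE} (see \cite{ACM,MPU}). The vector $z$ lists
loop currents or node voltages, $f$ describes the smooth part of the
network, and $B\in\R^{n\times m}$, $C\in\R^{m\times n}$ describe how the
$m$ devices are connected. The points of $\gph\Phi$ are the \emph{operating
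points}. Our assumptions are:
\begin{enumerate}
\item[(A1)] $f$ is continuously differentiable;
\item[(A2)] each $\gph F_j\subset\R^2$ is homeomorphic to an open interval;
\item[(A3)] $B$ is injective and $C$ is surjective.
\end{enumerate}
Assumption (A2) holds for continuous functions, for maximal monotone maps,
for the sum of one of each, and for the inverses of all these maps.
Assumption (A3) holds when $B=C=\mathrm{Id}$, as in the time-varying model
of \cite{MPU}.

\begin{rem}\label{rem:sources}
Every network satisfies (A3) once each device has a source of its own.
Indeed, for arbitrary $B$ and $C$, the system $p=f(z)+By$, $y\in F(Cz+q)$
reads
\[
(p,q)\in\big(f(z)+By,\,-Cz\big)+\{0\}\times F^{-1}(y).
\]
This has the form \eqref{GE} in the unknown $(z,y)$, and (A3) holds for it.
The same rewriting applies to the canonically perturbed KKT system for
minimizing $\varphi(z)+\sum_j\theta_j(g_j(z))$, where $\varphi$ and $g_j$
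are $C^2$ and the subdifferentials $\partial\theta_j$ satisfy (A2).
\end{rem}

Suppose that $f(z)=Az$. For $j\le m$, choose a homeomorphism
$(x_j,y_j):I_j\to\gph F_j$. For $m<j\le n$, put $I_j=\R$ and $x_j(s)=s$.
Add $n-m$ rows to $C$ to obtain an invertible matrix $\widehat C$, and set
\begin{equation}\label{HPhi}
\zeta(s)=\widehat C^{-1}\big(x_j(s_j)\big)_{j\le n},\qquad
H(s)=A\zeta(s)+B\big(y_j(s_j)\big)_{j\le m}.
\end{equation}
The map $H$ is separable. For $\xi,\omega\in\R^m$ let
\[
M_A(\xi,\omega)=\begin{pmatrix}A&B\diag\omega\\ C&-\diag\xi\end{pmatrix}.
\]

\begin{lem}[\textbf{Separable Form of the Circuit}]\label{lem:model}
Under \textup{(A2)} and \textup{(A3)}, the map
$s\mapsto(\zeta(s),H(s))$ is a homeomorphism of $I$ onto $\gph\Phi$. Let
$Q$ be a cell and, for $j\le m$, let $(\xi_j,\omega_j)$ be the chord of
$(x_j,y_j)$ over the $j$-th side of $Q$. Then $D(Q)\neq0$ if and only if
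$M_A(\xi,\omega)$ is nonsingular.
\end{lem}

\begin{proof}
From $(z,p)\in\gph\Phi$ one recovers, uniquely and continuously,
$x=\widehat Cz$ and the vector $y$ with $By=p-Az$, and therefore $s$.

For $j>m$, let $\xi_j>0$ be the length of the $j$-th side of $Q$. Given
$t\in\R^n$, put $h=\widehat C^{-1}(t_j\xi_j)_{j\le n}$ and
$t'=(t_1,\dots,t_m)$. Then $t\mapsto(h,t')$ is a linear bijection onto the
kernel of the second block row of $M_A(\xi,\omega)$, and
$\sum_it_id_i=Ah+B\diag(\omega)t'$. This gives the second assertion.
\end{proof}

\subsection{Dynamic case.}
Suppose that the circuit is at an operating point $(\bar z,\bar p)$ and
that the sources start to follow the ramp $p(t)=\bar p+tv$. At a dead end,
for some $v$, all nearby solutions disappear at once, and the state has to
jump. This is how a DIAC switches. Absence of dead ends is therefore a
minimal requirement for the existence of continuous trajectories. By Lemma
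\ref{lem:model}, the dead ends of $\Phi$ correspond exactly to those of
$H$. Likewise, $S=\Phi^{-1}$ is nowhere multivalued exactly when $H$ is
injective.

\section{Open separable maps}\label{sec:sep}

In this section the curves $\gamma_i$ in \eqref{sep} are only assumed to be
continuous. In particular, they need not be planar or injective.

\begin{thm}[\textbf{Converse of Invariance of Domain}]\label{thm:main}
For a separable map $H:I\to\R^n$, the following are equivalent:
\begin{enumerate}
\item[(i)] $H$ has no dead end;
\item[(ii)] $H$ is open;
\item[(iii)] $H$ is locally injective;
\item[(iv)] $H$ is injective;
\item[(v)] $D(Q)\neq0$ for every cell $Q\subset I$.
\end{enumerate}
\end{thm}

If $H(s)=H(s')$ with $s\ne s'$, the chords belonging to the indices with
$s_i\neq s_i'$ are linearly dependent. Thus (v) implies (iv). The
implications (iv)$\Rightarrow$(iii)$\Rightarrow$(ii)$\Rightarrow$(i) follow
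from the definitions and invariance of domain. We have to prove that (i)
implies (v). Subsection \ref{ss:prop} shows that it is enough to obtain (v)
on one small box. The rest of the section finds such a box.

\subsection{From One Box to the Whole Domain}\label{ss:prop}

\begin{lem}[\textbf{Chords of a Locally Injective Map}]\label{lem:deg}
If $H$ is locally injective, then $D(Q)\ne0$ for every cell $Q$.
\end{lem}

\begin{proof}
Let $\varepsilon$ be the sign of the degree of $H$. First let $Q$ be a cell
on which $H$ is injective and such that $D(Q)\neq0$. After increasing
changes of the parameters, $Q=[0,1]^n$. Let $L$ be the matrix with columns
$d_1,\dots,d_n$. By separability, the formula
\[
\widetilde H(s+k)=H(s)+Lk,\qquad s\in Q,\quad k\in\mathbb Z^n,
\]
defines a continuous map on $\R^n$, and $\widetilde H-L$ is bounded. The
compact set $H(\partial Q)$ has empty interior, by invariance of domain
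applied to $(H|_Q)^{-1}$. By Baire's theorem there is a point
$y\notin H(\partial Q)+L\mathbb Z^n$. For large integers $N$, homotopy
invariance and additivity give
\[
\operatorname{sign}\det L=\deg\big(\widetilde H,(-N,N)^n,y\big)
=\sum_{k\in\{-N,\dots,N-1\}^n}\deg(H,\operatorname{int}Q,y-Lk).
\]
Each term of the sum is $0$ or $\varepsilon$, so $\varepsilon D(Q)>0$.

Every cell can be cut into cells on which $H$ is injective. Hence
$\varepsilon D\ge0$ on all cells. Suppose that $D(Q)=0$. By
\eqref{additive} and Theorem \ref{thm:rado}, there is a set $T$ of indices
such that the chords of $\gamma_i|_{[a_i,b_i]}$, $i\in T$, span a space of
dimension less than $|T|$. Freezing the other variables, we get a locally
injective continuous map from an open subset of $\R^{|T|}$ into an affine
space of smaller dimension. This contradicts invariance of domain.
\end{proof}

\begin{lem}[\textbf{Propagation}]\label{lem:prop}
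Let $n\ge2$ and let $H$ have no dead end. If $D\ne0$ on all cells of some
open box $J=\prod_iJ_i\subset I$, then $D\neq0$ on all cells of $I$.
\end{lem}

\begin{proof}
We show that $J_1$ can be replaced by $I_1$; the other sides are then
enlarged in turn. Fix a chord $e$ of $\gamma_1|_{J_1}$, and choose linear
coordinates $\R^n=\R^{n-1}\times\R$ in which $e=(0,1)$. Write
$\gamma_1=(\alpha,\beta)$ and $\sum_{i\ge2}\gamma_i(s_i)=(G(s'),g(s'))$,
where $s'\in J'=J_2\times\dots\times J_n$.

The map $G$ is injective, since otherwise a nontrivial combination of
chords of $\gamma_2,\dots,\gamma_n$ would be a multiple of $e$. So $G$ is a
homeomorphism onto an open subset of $\R^{n-1}$. Therefore $s_1$ and
$c=\alpha(s_1)+G(s')$ are topological coordinates on $I_1\times J'$, which
range over an open set. In these coordinates
\[
H=\big(c,h(s_1,c)\big),\qquad
h(s_1,c)=\beta(s_1)+g\big(G^{-1}(c-\alpha(s_1))\big).
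\]
A local extremum of $h(\cdot,c)$ would be a dead end, with $v=e$ or $v=-e$.
Hence $h(\cdot,c)$ is strictly monotone on every interval of its domain.
Thus $H$ is locally injective on $I_1\times J'$, and Lemma \ref{lem:deg}
applies.
\end{proof}

\subsection{Tangents, Peaks and Dead Ends}\label{ss:tan}

Let $V_i$ be the span of the chords of $\gamma_i$, and
$V_T=\sum_{i\in T}V_i$. In this subsection and the next, $n\ge2$ and $H$ is
\emph{irreducible}, by which we mean:
\begin{enumerate}
\item[(I1)] the chords of the restriction of $\gamma_i$ to any subinterval
span $V_i$;
\item[(I2)] $\dim V_T\ge|T|+1$ whenever $0<|T|<n$.
\end{enumerate}
Both properties survive when the intervals are shrunk. They imply that
$\dim V_i\ge2$, that $\gamma_i$ is not constant on any interval, and that
$V_1+\dots+V_n=\R^n$.

A \emph{tangent} of $\gamma_i$ at $s$ is a limit of unit chords over
intervals $[a^\nu,b^\nu]$ with $s<a^\nu<b^\nu$ and $b^\nu\to s$. The
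tangents at $s$ form a nonempty compact set $\Theta_i(s)\subset V_i$. By
compactness of the unit sphere we have:
\begin{enumerate}
\item[(T1)] For every neighborhood $O$ of $\Theta_i(s)$ there is $s'>s$
such that $O$ contains all unit chords over subintervals of $(s,s')$ and
all tangents at points of $(s,s')$.
\end{enumerate}

We say that $\gamma_i$ is \emph{directed} if there is a vector $e$ with
$\ip ed\ge\norm d$ for every chord $d$. In that case $\ip e{\gamma_i}$ is
strictly increasing. If it is taken as the parameter, $\gamma_i$ becomes
Lipschitz. Wherever $\gamma_i'(s)$ exists, it satisfies
$\ip e{\gamma_i'(s)}=1$, and it is a positive multiple of a tangent at $s$
(use the chords over $[s+h,s+2h]$). By integration we obtain:
\begin{enumerate}
\item[(T2)] Let $\gamma_i$ be directed. A linear functional that is
nonnegative on all tangents at points of $(a,b)$ is nonnegative on the
chord over $[a,b]$. Consequently, the tangents at the points of any
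subinterval span $V_i$. No two tangents are opposite.
\end{enumerate}

We need two sets of vectors $\ell\in\R^n$. We write $\ell\in\cB_i$ if the
function $\ip\ell{\gamma_i}$ has a \emph{bump}: for some $a<c<b$, its value
at $c$ is larger than its values at $a$ and at $b$. We write
$\ell\in\cP_i$ if it has a \emph{peak}: there are $\eta>0$ and $s\in I_i$
such that every neighborhood of $s$ contains points $a<a'\le b'<b$ with
\begin{equation}\label{peak}
\begin{split}
\ip\ell{\gamma_i(a')-\gamma_i(a)}&>\eta\norm{\gamma_i(a')-\gamma_i(a)},\\
\ip\ell{\gamma_i(b')-\gamma_i(b)}&>\eta\norm{\gamma_i(b')-\gamma_i(b)}.
\end{split}
\end{equation}
Both $\cB_i$ and $\cP_i$ are open cones. Peaks can be recognized from
tangents:
\begin{enumerate}
\item[(T3)] Let $\eta>0$ and $s\in I_i$. Suppose that every neighborhood of
$s$ contains points $t\le t'$ with tangents $u\in\Theta_i(t)$,
$u'\in\Theta_i(t')$ such that $\ip\ell u\ge\eta$ and
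$\ip\ell{u'}\le-\eta$. Then $\ell\in\cP_i$. In particular, $\ell\in\cP_i$
if $\ip\ell\cdot$ takes both signs on a single set $\Theta_i(s)$.
\end{enumerate}
To see this, first approximate $u'$ by a unit chord over some $[b',b]$ just
to the right of $t'$. Then approximate $u$ by a unit chord over some
$[a,a']\subset(t,b')$. This gives \eqref{peak} with $\eta/2$.

The next lemma is our only means of producing dead ends in the irreducible
case.

\begin{lem}[\textbf{Construction of a Dead End}]\label{lem:dead}
Let $\ell\ne0$ and $Y\subset\{1,\dots,n\}$. Assume that
\begin{enumerate}
\item[(i)] for $i\in Y$ there are points $\bar s_i$ with
$\Theta_i(\bar s_i)=\{u_i\}$, where the $u_i$ are linearly independent and
orthogonal to $\ell$;
\item[(ii)] $\ell\in\cP_i$ for every $i\notin Y$.
\end{enumerate}
Then $H$ has a dead end.
\end{lem}

\begin{proof}
We may assume that $\norm\ell=1$ and that one $\eta\in(0,1]$ works in
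\eqref{peak} for all $i\notin Y$. Let $\pi$ be the orthogonal projection
onto $\ell^\perp$, and put
\[
\Psi(y)=\ip\ell y-\eta\norm{\pi y}.
\]
This function is $2$-Lipschitz, and $\Psi(y+t\ell)=\Psi(y)+t$. Take
$\beta>0$ such that $\norm{\sum_{Y}t_iu_i}\ge\beta\sum_{Y}|t_i|$ for all
real $t_i$, and put $\delta=\eta\beta/4$.

For $i\in Y$, use (T1) to choose $a_i<c_i<b_i$ such that all unit chords of
$\gamma_i|_{[a_i,b_i]}$ lie within $\delta$ of $u_i$, and
$\gamma_i(a_i)\ne\gamma_i(c_i)\ne\gamma_i(b_i)$. For $i\notin Y$, choose
$a_i<a_i'\le b_i'<b_i$ as in \eqref{peak}, and put $c_i=a_i'$. Let $\rho$
be the sum of the diameters of the arcs $\gamma_i([a_i,b_i])$, $i\notin Y$;
it can be made as small as we wish. On $Q=\prod_i[a_i,b_i]$ consider the
function $\phi(s)=\Psi(H(s)-H(c))$.

For $s\in Q$ and $i\in Y$, we can write
$\gamma_i(s_i)-\gamma_i(c_i)=t_iu_i+e_i$, where
$|t_i|=\norm{\gamma_i(s_i)-\gamma_i(c_i)}$ and $\norm{e_i}\le\delta|t_i|$.
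Hence
\[
\phi(s)\le\Psi\Big(\sum_{Y}t_iu_i\Big)+2\delta\sum_{Y}|t_i|+2\rho
\le-\frac{\eta\beta}2\sum_{Y}|t_i|+2\rho .
\]
For small $\rho$ it follows that $\phi(s)<0=\phi(c)$ whenever
$s_i\in\{a_i,b_i\}$ for some $i\in Y$. If $s_i=a_i$ for some $i\notin Y$,
then by \eqref{peak} the value of $\phi$ strictly increases when $a_i$ is
replaced by $a_i'$. The same holds for $b_i$ and $b_i'$.

Thus $\phi$ attains its maximum at an interior point $s^*$ of $Q$. An
equality $H(s)=H(s^*)+t\ell$, with $s\in Q$ and $t>0$, would give
$\phi(s)>\phi(s^*)$. So $s^*$ is a dead end.
\end{proof}

We now sort the curves into smooth, rough and wild ones.

\begin{lem}[\textbf{Three Types of Curves}]\label{lem:types}
After shrinking $I$, there are a partition
$\{1,\dots,n\}=\cS\cup\cR\cup\cW$ and compact sets $\Lambda_i$ of unit
vectors such that:
\begin{enumerate}
\item[(a)] for $i\in\cS\cup\cR$, the curve $\gamma_i$ is directed and
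$\Theta_i(s)\cap\Lambda_i\neq\emptyset$ for every $s$;
\item[(b)] for $i\in\cS$, every $\Theta_i(s)$ is a singleton; for
$i\in\cR$, the points $s$ at which $\Theta_i(s)$ is not a singleton are
dense;
\item[(c)] for $i\in\cW$, we have $\Lambda_i=\{w_i\}$, and $\ell\in\cP_i$
whenever $\ip\ell{w_i}\ne0$;
\item[(d)] for every $j$, any vectors $u_i\in\Lambda_i$,
$i\in\cS\cup\{j\}$, are linearly independent.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that, for some $s$, the origin is a convex combination of vectors
of $\Theta_i(s)$. Then we put $i$ in $\cW$, let $w_i$ be one of the vectors
having positive weight, and never shrink $I_i$. A functional that does not
vanish at $w_i$ takes both signs on $\Theta_i(s)$, so (c) follows from
(T3).

For any other $i$, the separation theorem and (T1) give a subinterval on
which $\gamma_i$ is directed, and we restrict to it. If $\Theta_i$ is
single-valued on a further subinterval, we restrict again and put $i$ in
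$\cS$. Otherwise we put $i$ in $\cR$. This gives (b).

Let $j\in\cR$. There is a unit vector $w_j$ such that, for every
neighborhood $\Lambda$ of $w_j$, the set
$\{s:\Theta_j(s)\cap\Lambda\neq\emptyset\}$ is dense in some interval.
Otherwise, by compactness of the sphere, $I_j$ would be a finite union of
nowhere dense sets.

Now take $j=1,\dots,n$ in turn. By (I2), (T2) and Theorem \ref{thm:rado},
there are tangents $u_i\in\Theta_i(s_i)$, $i\in\cS$, which are linearly
independent, and remain so when $w_j$ is added if $j\notin\cS$. For
$i\in\cS$, shrink $I_i$ to a short interval $(s_i,s_i')$. By (T1), the same
independence then holds for all choices of $u_i$ in the closure of
$\bigcup_{s\in I_i}\Theta_i(s)$. After the last step, let $\Lambda_i$ be
this closure.

For $j\in\cR$, compactness gives a closed neighborhood $\Lambda_j$ of $w_j$
in the sphere for which (d) holds. Shrink $I_j$ so that
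$\{s:\Theta_j(s)\cap\Lambda_j\neq\emptyset\}$ is dense in it. By (T1), this
set is all of $I_j$.
\end{proof}

\subsection{The Sign of the Chord Determinant}\label{ss:sign}

Throughout this subsection, $H$ is irreducible, has no dead end, and
satisfies the conclusions of Lemma \ref{lem:types}. A \emph{configuration}
consists of a vector $\ell\neq0$, two disjoint sets
$Y,Z\subset\cS\cup\cR$, and points $s_i$ with tangents
$u_i\in\Theta_i(s_i)$ for $i\in Y$, such that
\begin{itemize}
\item the $u_i$, $i\in Y$, are linearly independent and orthogonal to
$\ell$;
\item $\ell\in\cB_i$ for $i\in Z$;
\item $\ell\in\cP_i$ for all remaining $i\in\cS\cup\cR$.
\end{itemize}
This is much less than Lemma \ref{lem:dead} asks for: bumps are allowed in
place of peaks, and the curves indexed by $Y$ may be rough. The main step
of the proof is to remove these two defects.

\begin{prop}[\textbf{Absence of Configurations}]\label{prop:conf}
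There is no configuration.
\end{prop}

\begin{proof}
Suppose that there is one. To each configuration we attach
\[
X=\spn\{u_i:i\in Y\},\qquad K=\{i\in Y:V_i\subset X\}.
\]
Note that $|Y|<n$, because $\ell\perp X$. Choose a configuration for which
$(|Z|,|Y|,|K|)$ is minimal in the lexicographic order.

We shall repeatedly use the following observation. Replace the $u_i$ by
other independent tangents of the same curves, whose span $X'$ is
sufficiently close to $X$, and replace $\ell$ by its projection onto
$(X')^\perp$. Since the sets $\cB_i$ and $\cP_i$ are open, the result is a
configuration with the same $Y$ and $Z$. Its set $K'$ is contained in $K$.
Hence $K'=K$, and the new configuration is minimal too.

\step{STEP 1. In a minimal configuration, $\Theta_i(s_i)\subset X$ for all
$i\in Y$.}
Suppose that $u'\in\Theta_i(s_i)\setminus X$. Take $\theta=\pm1$ with
$\theta\ip\ell{u'}\ge0$, and a vector $\mu$ such that
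\[
\ip\mu{u'}=\theta,\qquad\ip\mu{u_i}=-\theta,\qquad
\ip\mu{u_j}=0\quad(j\in Y\setminus\{i\}).
\]
For $\epsilon>0$, the functional $\ip{\ell+\epsilon\mu}\cdot$ has opposite
signs at $u_i$ and $u'$. So $\ell+\epsilon\mu\in\cP_i$ by (T3). For small
$\epsilon$ we obtain a configuration with the sets $Y\setminus\{i\}$ and
$Z$, contrary to minimality.

\step{STEP 2. In a minimal configuration, $\Theta_i(s_i)=\{u_i\}$ for all
$i\in Y$.}
For $i\in Y\setminus K$, let $E_i=\Theta_i(s_i)$. For $i\in K$, let $E_i$
be the set of all tangents of $\gamma_i$. Put $U_i=\spn E_i$ and
$U_T=\sum_{i\in T}U_i$. Then $u_i\in U_i\subset X$ by Step 1, and $U_i=V_i$
for $i\in K$. The set $Y_2=\{i\in Y:\dim U_i\ge2\}$ contains $K$. We have
to show that $Y_2$ is empty, and we suppose that it is not.

We claim that there is $k\in Y\setminus K$ with the following properties:
\begin{enumerate}
\item[($\alpha$)] $U_{Y\setminus\{k\}}=X$;
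\item[($\beta$)] every $u\in E_k$ can be completed to a basis of $X$ by
vectors $\tilde u_j\in E_j$, $j\in Y\setminus\{k\}$.
\end{enumerate}

\emph{Case 1: $\dim U_{Y_2}>|Y_2|$.} In the basis $(u_i)$ of $X$, some
vector of $U_{Y_2}$ has a nonzero coordinate along $u_k$, for some
$k\notin Y_2$. This gives ($\alpha$). Since $E_k=\{u_k\}$, ($\beta$) holds
with $\tilde u_j=u_j$.

\emph{Case 2: $\dim U_{Y_2}=|Y_2|$.} Take a minimal nonempty set
$T\subset Y_2$ with $\dim U_T=|T|$. Then $|T|\ge2$, and $T\not\subset K$ by
(I2). Choose $k\in T\setminus K$. By the minimality of $T$,
\[
\dim U_{T'}\ge|T'|+1\qquad\text{for all nonempty }T'\subset T\setminus\{k\}.
\]
In particular $U_{T\setminus\{k\}}=U_T\supset U_k$, which gives ($\alpha$).
By Theorem \ref{thm:rado}, any $u\in E_k$ can be completed, by vectors of
$E_j$, $j\in T\setminus\{k\}$, to a basis of $U_T=\spn\{u_i:i\in T\}$.
Keeping $u_j$ for $j\notin T$, we get ($\beta$). The claim is proved.

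Since $V_k\not\subset X$, (T2) gives points $s^\nu\downarrow s_k$ and
tangents $u^\nu\in\Theta_k(s^\nu)\setminus X$. By (T1), we may assume that
$u^\nu\to u\in E_k$. Take the $\tilde u_j$ from ($\beta$). For large $\nu$,
the vectors $u^\nu$ and $\tilde u_j$ are independent, and their span
$X^\nu$ tends to $X$. By the observation above, they belong to a minimal
configuration with the same set $K$. In it, the points $s_j$ with
$j\notin K\cup\{k\}$ are unchanged.

It follows that $U_j\subset X^\nu$ for all $j\in Y\setminus\{k\}$. For
$j\in K$ this is the definition of $K$, and for $j\notin K$ it is Step 1
for the new configuration. By ($\alpha$) we get $X\subset X^\nu$, so that
$X=X^\nu$. This contradicts $u^\nu\notin X$.

\step{STEP 3. $Y\subset\cS$.}
Suppose that $i\in Y\cap\cR$. There are points $s'>s_i$, arbitrarily close
to $s_i$, at which $\Theta_i(s')$ is not a singleton. By Step 2 and (T1),
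all tangents at $s'$ are close to $u_i$. Replacing $s_i$ by $s'$, and $u_i$
by one of these tangents, gives a minimal configuration that violates
Step 2.

\step{STEP 4. $Z=\emptyset$.}
Suppose that $k\in Z$, and let
\[
\eta=\inf\big\{|\ip\ell u|:\ s\in I_k,\ u\in\Theta_k(s)\cap\Lambda_k\big\}.
\]
If $\eta=0$, there are tangents $u^\nu$ of $\gamma_k$ that converge to some
$u\in\Lambda_k\cap\ell^\perp$. By Step 3 and Lemma \ref{lem:types}(d),
$u\notin X$. So the projection of $\ell$ onto $(X+\R u^\nu)^\perp$ tends to
$\ell$. For large $\nu$ we obtain a configuration in which $k$ has moved
from $Z$ to $Y$, contrary to minimality.

Hence $\eta>0$. Since $\ell\in\cB_k$, (T2) gives points $t<t'$ such that
$\ip\ell\cdot$ is positive on a tangent at $t$ and negative on a tangent at
$t'$. Decrease $\eta$ below the absolute values of these two numbers. Call
a point \emph{rising} if it has a tangent $u$ with $\ip\ell u\ge\eta$, and
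\emph{falling} if it has one with $\ip\ell u\le-\eta$. Then $t$ is rising,
$t'$ is falling, and by Lemma \ref{lem:types}(a) every point of $I_k$ is
rising or falling.

Let $s^*$ be the supremum of the rising points in $[t,t']$. Either
$s^*=t'$, or all points of $(s^*,t']$ are falling. In both cases (T3)
applies at $s^*$, and $\ell\in\cP_k$. So $k$ can be removed from $Z$,
contrary to minimality.

\step{STEP 5. Conclusion.}
By Step 3 and Lemma \ref{lem:types}(d), $w_j\notin X$ for every $j\in\cW$.
After a small change of $\ell$ within $X^\perp$, we have
$\ip\ell{w_j}\neq0$ for all these $j$. Then $\ell\in\cP_i$ for every
$i\notin Y$, and Lemma \ref{lem:dead} gives a dead end. This is a
contradiction.
\end{proof}

\begin{prop}[\textbf{The Irreducible Case}]\label{prop:sign}
Under the assumptions of this subsection, $D(Q)\neq0$ for every cell $Q$.
\end{prop}

\begin{proof}
First, $\cW=\emptyset$. Otherwise $Y=\cS\cup\cR$ has fewer than $n$
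elements. Theorem \ref{thm:rado} gives independent tangents $u_i$,
$i\in Y$, and with any $\ell\neq0$ orthogonal to them they form a
configuration. Thus all the curves are directed.

Let $Y\subset\{1,\dots,n\}$, and let $u=(u_i)_{i\in Y}$, where $u_i$ is a
tangent of $\gamma_i$. Let $D_u(Q)$ be the determinant obtained from $D(Q)$
by replacing $d_i$ with $u_i$ for $i\in Y$. We prove, by downward induction
on $|Y|$, that
\begin{equation}\label{claim}
D_u\ \text{is either identically zero or nowhere zero.}
\end{equation}
For $Y=\emptyset$ this is the assertion, since $D\not\equiv0$ by (I2) and
Theorem \ref{thm:rado}.

For $|Y|=n$, \eqref{claim} is trivial. Let $|Y|<n$ and $D_u\not\equiv0$, so
that the $u_i$ are independent. By (I1) and multilinearity, every cell
contains a cell on which $D_u\neq0$. Property \eqref{additive} holds for
$D_u$ as well. It is therefore enough to show that $D_u$ does not change
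sign, and we suppose that it does. For $k\notin Y$, define the vector
$\ell_k(Q)$ by letting $\ip{\ell_k(Q)}x$ be the determinant $D_u(Q)$ with
$d_k$ replaced by $x$. This vector does not depend on the $k$-th side of
$Q$.

\emph{Case 1: $|Y|=n-1$.} For the only index $k\notin Y$, the vector
$\ell_k$ does not depend on $Q$, and $\ip{\ell_k}{\gamma_k}$ is not
monotone. So $\ell_k$ or $-\ell_k$ belongs to $\cB_k$. This gives a
configuration with $Z=\{k\}$, which is impossible.

\emph{Case 2: $|Y|\le n-2$.} Let $k\notin Y$, and let $x$ be a tangent of
$\gamma_k$. By the induction hypothesis and the connectedness of the set of
cells, the sign of $\ip{\ell_k(Q)}x$ (positive, zero or negative) does not
depend on $Q$. We call it the sign of $x$.

Every subinterval of $I_k$ carries both positive and negative tangents.
Indeed, suppose that there is no negative tangent on $[a,b]$. By (T2),
$D_u(Q)\ge0$ for all cells whose $k$-th side is $[a,b]$. Take
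$j\notin Y\cup\{k\}$. As tangents are limits of unit chords, $\gamma_j$ has
no negative tangent at all. By (T2) again, $D_u\ge0$ everywhere, contrary
to our assumption. The argument for positive tangents is symmetric.

Consequently, $\ell_k(Q)$ and $-\ell_k(Q)$ both belong to $\cB_k$, for
every $Q$ and every $k\notin Y$. By connectedness, there is a cell $Q$ with
$D_u(Q)=0$. The vectors $\ell_k(Q)$, $k\notin Y$, are then orthogonal to
all $n$ columns of this determinant. Since they are nonzero, the columns
have rank $n-1$. Hence the $\ell_k(Q)$ are multiples of a single vector
$\ell$, and $\ell\in\cB_k$ for all $k\notin Y$. This is a configuration in
which $Z$ is the complement of $Y$, and it contradicts Proposition
\ref{prop:conf}.
\end{proof}

\subsection{End of the Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove that (i) implies (v), by induction on $n$. For $n=1$, a continuous
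function without local extrema is strictly monotone.

Let $n\ge2$. By Lemma \ref{lem:prop}, we are free to shrink $I$. Replace
each $I_i$ by a subinterval for which the span of the chords has the least
possible dimension. Then (I1) holds. If (I2) holds too, we conclude by
Lemma \ref{lem:types} and Proposition \ref{prop:sign}.

Otherwise there are a set $T$ with $0<|T|<n$ and a subspace $X\supset V_T$
of dimension $|T|$. After subtracting constants, the curves $\gamma_i$,
$i\in T$, lie in $X$. Let $\pi$ be the orthogonal projection onto
$X^\perp$, and put
\[
H'=\sum_{i\notin T}\pi\gamma_i(s_i),\qquad H''=\sum_{i\in T}\gamma_i(s_i).
\]
These are separable maps into $X^\perp$ and $X$, each with as many
variables as the dimension of its target.

Since $\pi H=H'$, a dead end of $H'$ would give a dead end of $H$ with the
same direction $v$. By induction, $H'$ satisfies (v), and so it is
injective. Therefore an equality $H(s)=H(\bar s)+tv$ with $v\in X$ forces
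$s_i=\bar s_i$ for all $i\notin T$. It follows that a dead end of $H''$
would also give a dead end of $H$. By induction, $H''$ satisfies (v).
Finally, the matrix of chords of $H$ is block triangular with respect to
$X\oplus X^\perp$, and its diagonal blocks are the matrices of chords of
$H''$ and $H'$. Hence $H$ satisfies (v).
\end{proof}

\section{Time-varying case}\label{sec:time}

\subsection{Uniqueness and Continuity of Solution Trajectories}
\label{ss:unique}

We can now answer the question raised in the Introduction.

\begin{thm}[\textbf{Existence Implies Uniqueness}]\label{thm:traj}
Let $f(z)=Az$, and assume \textup{(A2)} and \textup{(A3)}. The following
are equivalent:
\begin{enumerate}
\item[(i)] for every $(\bar z,\bar p)\in\gph\Phi$ and every $v\in\R^n$, the
signal $\bar p+tv$ has a continuous solution trajectory on some interval
$[0,\tau]$, $\tau>0$, with $z(0)=\bar z$;
\item[(ii)] $\Phi$ has no dead end;
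\item[(iii)] for every $p$, the set $S(p)$ has at most one element;
\item[(iv)] $M_A(\xi,\omega)$ is nonsingular whenever each
$(\xi_j,\omega_j)$ is the difference of two distinct points of $\gph F_j$;
\item[(v)] $\rge\Phi$ is open, and $S$ is a continuous function on it.
\end{enumerate}
In this case, every continuous signal $p:[0,1]\to\rge\Phi$ has exactly one
solution trajectory. This trajectory is continuous, and it depends
continuously on $p(\cdot)$ in the uniform norm.
\end{thm}

\begin{proof}
Let $H$ be as in \eqref{HPhi}. By Lemma \ref{lem:model}, conditions (ii),
(iii) and (iv) are, respectively, conditions (i), (iv) and (v) of Theorem
\ref{thm:main}. So they are equivalent. They imply that $H$ is a
homeomorphism onto an open set and that $S=\zeta\circ H^{-1}$, which gives
(v). Clearly (v) implies (i), and (i) implies (ii). The last assertions
hold because $S$ is uniformly continuous on a compact neighborhood of
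$p([0,1])$.
\end{proof}

\begin{rem}
Theorem \ref{thm:main} can be applied on any open box contained in $I$.
Thus, for linear $f$, the map $S$ has a continuous single-valued
localization at an operating point if and only if that point is not in the
closure of the set of dead ends. Wherever solutions branch, there are
nearby states from which some ramp forces a jump.
\end{rem}

\subsection{Metric Regularity and Perturbations of the Signal}\label{ss:MR}

We now allow $f$ to be nonlinear. Let $(\bar z,\bar p)\in\gph\Phi$, and let
$\bar y$ be the unique vector with $\bar p=f(\bar z)+B\bar y$. Denote by
$\Delta$ the compact set of all $(\xi,\omega)$ such that, for each $j$, the
pair $(\xi_j,\omega_j)$ is a limit of unit chords of $\gph F_j$ whose
endpoints tend to $((C\bar z)_j,\bar y_j)$. Put $A=\nabla f(\bar z)$. When
$M_A(\xi,\omega)$ is nonsingular, let $E(\xi,\omega)$ be the upper left
$n\times n$ block of its inverse. Multiplying a pair $(\xi_j,\omega_j)$ by
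a nonzero number affects neither nonsingularity nor $E$.

\begin{thm}[\textbf{Metric Regularity Is Strong}]\label{thm:MR}
Under \textup{(A1)--(A3)}, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Phi$ is metrically regular at $\bar z$ for $\bar p$;
\item[(ii)] $\Phi$ is SMR at $\bar z$ for $\bar p$;
\item[(iii)] $M_A(\xi,\omega)$ is nonsingular for all
$(\xi,\omega)\in\Delta$.
\end{enumerate}
In this case,
$\reg(\Phi;\bar z|\bar p)=\max_{(\xi,\omega)\in\Delta}\norm{E(\xi,\omega)}$.
\end{thm}

Condition (iii) is in the spirit of Kummer's inverse function theorem
\cite{Kum}. The rank-one perturbation in the proof is the one familiar from
radius theorems \cite{DLR}.

\begin{proof}
By Proposition \ref{prop:lin} and a translation of $p$, we may assume that
$f(z)=Az$. Let $\bar s\in I$ correspond to $(\bar z,\bar p)$.

\step{(i)$\Rightarrow$(ii).}
There are no dead ends near $(\bar z,\bar p)$. By Theorem \ref{thm:main},
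$H$ is injective on an open box around $\bar s$. So $S$ has a nowhere
multivalued localization, and Proposition \ref{prop:lin} gives (ii).

\step{(ii)$\Rightarrow$(iii).}
Let $\kappa>\reg(\Phi;\bar z|\bar p)$. On some open box $J\ni\bar s$ we
have
\begin{equation}\label{lip}
\norm{\zeta(s)-\zeta(s')}\le\kappa\norm{H(s)-H(s')}.
\end{equation}
Hence $H+P\zeta$ is injective on $J$ for every matrix $P$ with
$\norm P<1/\kappa$. Let $(\xi,\omega)$ consist of unit chords over the
sides of a cell in $J$. By Lemmas \ref{lem:model} and \ref{lem:deg},
$M_{A+P}(\xi,\omega)$ is nonsingular for all these $P$, including $P=0$.
With $E=E(\xi,\omega)$, we have
\[
\det M_{A+P}(\xi,\omega)=\det M_A(\xi,\omega)\,\det(\mathrm{Id}+EP).
\]
If $\norm{Eq}>\kappa$ for a unit vector $q$, the choice
$P=-q(Eq)^{\top}/\norm{Eq}^2$ makes the last factor vanish. Therefore
$\norm E\le\kappa$.

Fix $q\in\R^n$, and let $(h,t)$ solve $M_A(\xi,\omega)(h,t)=(q,0)$. Then
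\[
\norm h\le\kappa\norm q,\qquad \diag(\xi)t=Ch,\qquad B\diag(\omega)t=q-Ah .
\]
Since $B$ is injective and $\xi_j^2+\omega_j^2=1$, the solution is bounded
independently of the cell. Passing to the limit, we see that for
$(\xi,\omega)\in\Delta$ the range of $M_A(\xi,\omega)$ contains
$\R^n\times\{0\}$. As $C$ is surjective, this matrix is nonsingular. By
continuity, $\norm E\le\kappa$ on $\Delta$.

\step{(iii)$\Rightarrow$(i).}
Let $\kappa>\max_\Delta\norm E$. If $J\ni\bar s$ is a sufficiently small
open box, then $M_A$ is nonsingular and $\norm E\le\kappa$ for the chords
of all cells in $J$. So $H|_J$ is a homeomorphism onto an open set. For
$s,s'\in J$ we have
\[
\zeta(s)-\zeta(s')=E(\xi,\omega)\big(H(s)-H(s')\big),
\]
where $(\xi_j,\omega_j)$ is the chord between $s_j$ and $s_j'$, or any
chord over a subinterval of $J_j$ if $s_j=s_j'$. This gives \eqref{lip}.
Thus $\Phi$ is SMR, and hence metrically regular, with modulus at most
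$\kappa$.

The two estimates together give the formula for the modulus.
\end{proof}

Under strong metric regularity, the following statement is essentially the
perturbation theorem of \cite[Section 4]{MPU}. We include the short
compactness argument.

\begin{cor}[\textbf{Perturbed Trajectories under Metric Regularity}]
Let \textup{(A1)--(A3)} hold, and assume that
\begin{enumerate}
\item[(i)] $z(\cdot)$ is a continuous solution trajectory for a continuous
signal $p(\cdot)$ on $[0,1]$;
\item[(ii)] for every $t$, the map $\Phi$ is metrically regular at $z(t)$
for $p(t)$.
\end{enumerate}
Then there are $a,b,\kappa>0$ with the following property. Every continuous
signal $\widetilde p$ with $\norm{\widetilde p-p}_\infty\le b$ has exactly
one solution trajectory $\widetilde z$ with
$\norm{\widetilde z-z}_\infty\le a$. This trajectory is continuous, and
$\norm{\widetilde z(t)-z(t)}\le\kappa\norm{\widetilde p(t)-p(t)}$ for all
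$t$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:MR}, the compact set $\{(p(t),z(t)):t\in[0,1]\}$ is
covered by finitely many open sets $O_k\times O_k'$ such that
$\sigma_k=S(\cdot)\cap O_k'$ is a $\kappa$-Lipschitz function on $O_k$.
Choose $a>0$ so that each set $\B_a(p(t))\times\B_a(z(t))$ lies in one of
them, and put $b=a/(1+\kappa)$. For such $t$ and $k$, the only point of
$S(\widetilde p(t))\cap\B_a(z(t))$ is
$\widetilde z(t):=\sigma_k(\widetilde p(t))$, and it satisfies the
estimate. The same $k$ serves for all nearby times, so $\widetilde z$ is
continuous.
\end{proof}

\subsection{The Role of the Network Topology}\label{ss:top}

In the node equations of a circuit, $B=C^\top$ is the reduced incidence
matrix of the branches that carry devices. Then (A3) says that these
branches form no loop. Leaving aside devices connected in parallel, this
condition is necessary for our results.

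\begin{thm}[\textbf{Admissible Topologies}]\label{thm:top}
Let the rows $c_1,\dots,c_m$ of $C$ be nonzero and pairwise nonparallel,
and let $B=C^\top$. The following are equivalent:
\begin{enumerate}
\item[(i)] $c_1,\dots,c_m$ are linearly independent;
\item[(ii)] for all linear $f$ and all $F$ satisfying \textup{(A2)},
absence of dead ends implies that $S$ is nowhere multivalued;
\item[(iii)] for all linear $f$ and all $F$ satisfying \textup{(A2)},
metric regularity of $\Phi$ at a point implies strong metric regularity
there.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorems \ref{thm:traj} and \ref{thm:MR}, (i) implies (ii) and (iii).
Suppose that (i) fails, and let $c_1,\dots,c_k$ be a minimal dependent set
of rows. Then $k\ge3$. A rescaling of $c_j$ can be absorbed in $F_j$, so we
may assume that $c_1+\dots+c_k=0$. Put $X=\spn\{c_1,\dots,c_k\}$ and
$L=\spn\{c_4,\dots,c_k\}$. Let $f=A$ be the orthogonal projection onto
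$X^\perp$. Take $F_j(x)=\{|x|\}$ for $j\le3$, $\gph F_j=\{0\}\times\R$ for
$4\le j\le k$, and $F_j\equiv\{0\}$ for $j>k$.

The domain of $\Phi$ is $L^\perp$. On it, $Az$ and
$x=(\ip{c_1}z,\ip{c_2}z)$ are linear coordinates, and
\[
\Phi(z)=Az+g_1(x)c_1+g_2(x)c_2+L,\qquad
g(x)=\big(|x_1|-|x_1+x_2|,\ |x_2|-|x_1+x_2|\big).
\]
Since $\R^n=X^\perp\oplus\R c_1\oplus\R c_2\oplus L$, solving
$p\in\Phi(z)$ amounts to inverting $g$.

The map $g$ is even. It is linear on each of the six sectors bounded by the
rays through $\pm(1,0)$, $\pm(0,1)$ and $\pm(-1,1)$, and it sends these
vectors to $(0,-1)$, $(-1,0)$ and $(1,1)$, respectively. The latter three
vectors divide the plane into three convex sectors. On each of these,
$g^{-1}(y)=\{Ny,-Ny\}$ for an invertible matrix $N$. Hence $g^{-1}$, and
with it $S$, has nonempty values and is Lipschitz in the Hausdorff
distance. So $\Phi$ is metrically regular everywhere and has no dead end.
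However, every localization of $S$ at $(0,0)$ is two-valued somewhere. Thus
(ii) and (iii) fail.
\end{proof}

\begin{rem}
\textbf{(a)} Assumption (A2) cannot be weakened to closedness of the graph.
The map $F(x)=\{x,-x\}$ is metrically regular everywhere, but it is not SMR
at the origin.

\textbf{(b)} Linearity of $f$ cannot be dropped from Theorem
\ref{thm:traj}, as the complex map $z\mapsto z^2$ shows. Nonlinear
two-terminal elements are nevertheless covered, since they can be counted
among the devices, as in Remark \ref{rem:sources}.
\end{rem}

\begin{eg}
Consider $n\ge2$ branches, each made of a voltage source, a resistor $r>0$
and a DIAC, which return through a common resistor $r_0\ge0$. Then
$B=C=\mathrm{Id}$ and $A=r\,\mathrm{Id}+r_0\mathbf 1\mathbf 1^\top$, and
the least eigenvalue of $A$ is $r$. For each $F_j$ we take the DIAC model
of \cite{MPU}. It is the odd map with $F_j(0)=[-32,32]$, with $F_j(x)=32$
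for $0<x\le10^{-4}$, and with
\[
F_j(x)=15+\frac{17}{1+252.52\,(x-10^{-4})}\qquad\text{for }x>10^{-4}.
\]
The slopes $\sigma_j=\omega_j/\xi_j$ of its chords fill the interval
$(-r_*,+\infty]$, where $r_*=17\cdot252.52=4292.84$. The matrix
$M_A(\xi,\omega)$ is nonsingular exactly when $A+\diag\sigma$ is
nonsingular after the rows and columns with $\sigma_j=+\infty$ have been
deleted.

If $r\ge r_*$, all these matrices are positive definite. Then $\rge\Phi$ is
open by Theorem \ref{thm:traj}. It is also closed, because $A$ is
invertible and $F$ is bounded with closed graph. Hence every continuous
signal has exactly one solution trajectory, and this trajectory is
continuous.

If $r<r_*$, the choice $\sigma_j=-r$ gives a singular matrix. So some
source has several operating points, and some ramp forces a jump.

Finally, let all currents equal $10^{-4}$. The limiting slopes then fill
$[-r_*,0]$. By Theorem \ref{thm:MR}, $\Phi$ is metrically regular at this
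point if and only if $r>r_*$, and the modulus is $1/(r-r_*)$. For $r=r_*$
the trajectories are therefore unique, continuous and stable, although
metric regularity fails.
\end{eg}

\end{document}
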